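\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\ellrr}{\mathcal{L}_{\mathrm{RR}}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\bn}{\mathsf{BN}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\title{A Short Convergence Proof for Shuffling SGD\\ with Batch Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

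\begin{document}
\maketitle

\begin{abstract}
Wu, Yun and Sra proved that Single Shuffle (SS) SGD, applied to regression with a linear network with batch normalization, reaches the global optimum of a risk distorted by the shuffle. We give a short, self-contained proof of this theorem and of its companion for Random Reshuffle (RR). Our only perturbation estimate is a Taylor bound for the change of a scalar function over one epoch. Applied to quadratic functions of the parameters, it shows that training is stable. Applied to the risk, it gives convergence. We keep the original hypotheses and the polynomial form of the stepsize, and we remove a logarithm from the rate. The same proof shows that RR needs no compact iterates assumption when every shuffle has full rank.
\end{abstract}

\section{Introduction}

With batch normalization (BN) \citep{ioffe}, the prediction on an example depends on the other examples in its mini-batch. The rule for forming mini-batches therefore affects which objective stochastic gradient descent (SGD) minimizes. Two rules are common: single shuffle (SS) permutes the data once, and random reshuffle (RR) permutes them before every epoch.

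\citet{wys} made this effect precise for the network $W\Gamma\,\bn(\cdot)$, in which the matrix $W$ and the diagonal matrix $\Gamma$ are both trained. Their main convergence theorem says that SS minimizes a \emph{distorted risk} determined by the permutation. They also proved a version for RR, assuming that the iterates remain bounded. These risks are neither convex nor globally smooth in $(W,\Gamma)$. A proof has to exclude two failures:
\begin{enumerate}
\item[(i)] the parameters may grow until the stepsize is too large for the local curvature;
\item[(ii)] a diagonal entry of $\Gamma$ may collapse, leaving the iterates near a suboptimal critical point.
\end{enumerate}

The original proof, which is the only one we know of, follows the product $W\Gamma$. It splits the update of this product into a signal and three kinds of noise, bounds each noise term, and shows that the signal correlates with the true gradient. Its norm bounds rely on a bound for the risk, which in turn relies on the noise bounds. Three hypotheses are therefore carried through an induction over all mini-batch iterates. We show that most of this work can be avoided.

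\subsection{Summary of our contributions}

We follow scalar functions of $(W,\Gamma)$, and we look at them once per epoch.
\begin{itemize}
\item We reprove the SS theorem (Theorem~\ref{thm:ss}) for every output dimension and every stepsize exponent $\beta\in(1/2,1)$, with explicit constants. The rate is $O(k^{-\beta})$ in place of $O(k^{-\beta}\log k)$. One Taylor estimate (Lemma~\ref{lem:epoch}) replaces the noise decomposition and the correlation bound.
\item We exclude (i) and (ii) without tracking the risk (Proposition~\ref{prop:stable}). The observation is that once the predictions are larger than the labels, a gradient step does not increase the parameter norm to first order. Stability and convergence can then be proved one after the other.
\item The stability argument allows the permutation to change arbitrarily between epochs. Hence a single proof covers SS and RR, and for RR the boundedness assumption can be dropped whenever all shuffles have full rank (Theorem~\ref{thm:rr}).
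\end{itemize}
The separate classification results of \citet{wys} are not treated here.

\subsection{Related work}

Our proofs invoke no outside results, but they use several known ideas.

\paragraph{Approximate invariances.}
\citet{dhl} showed that gradient flow preserves the difference between the squared incoming and outgoing weights of a neuron. For full-batch matrix factorization with square-summable stepsizes, they combined approximate conservation with a decreasing loss to keep the iterates in a region of bounded smoothness. \citet{wys}, building on \citet{wwm}, used the same invariant to bound the factors by their product and to keep $\Gamma$ nondegenerate, which yields a Polyak--\L{}ojasiewicz (P\L{}) inequality. We retain both of these uses. \citet{zp} recently combined conservation laws with a P\L{} condition for full-batch training of two-layer linear networks.

\paragraph{Boundedness of SGD.}
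Confining SGD by showing that the negative gradient points inward far from the origin is classical \citep{bottou}; see also \citet{wj}. \citet{nbrt} bound the SGD iterates of deep linear networks after adding a norm penalty to the loss. We have no penalty. The inward direction comes from Euler's identity, a standard tool for homogeneous networks \citep{ll}, together with the invariant above.

\paragraph{Shuffling and optimization.}
It is standard to regard a pass through the data as one gradient step with a second-order error \citep{bt,ays}. We solve the final scalar recursion by restricting it to the second half of the epochs, a device also used by \citet{bm}.

\section{Problem setup}\label{sec:setup}

We work in the setting of \citet{wys}. The spectral and Frobenius norms are $\norm{\cdot}_2$ and $\norm{\cdot}_F$, and $\ip{\cdot}{\cdot}$ is the entrywise inner product.

\paragraph{Data.}
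The features are $X\in\RR^{d\times n}$ and the labels are $Y\in\RR^{p\times n}$, with $n=mB$. A permutation $\pi$ reorders the columns and cuts them into $m$ batches $(X_\pi^j,Y_\pi^j)$ of size $B$. The map $\bn$ standardizes each row of a batch to mean zero and variance one, and we assume it is defined on the batches that occur. Put
\[
\Xb_\pi^j\triangleq\bn(X_\pi^j),\qquad
\Xb_\pi\triangleq[\Xb_\pi^1\ \cdots\ \Xb_\pi^m],\qquad
Y_\pi\triangleq[Y_\pi^1\ \cdots\ Y_\pi^m],\qquad
\sigma_\pi\triangleq\lambda_{\min}(\Xb_\pi\Xb_\pi^\top)^{1/2}.
\]
All we need from $\bn$ is that each row of $\Xb_\pi^j$ has squared norm at most $B$. In particular, $\norm{\Xb_\pi}_F^2\le nd$, and the diagonal entries of $\Xb_\pi\Xb_\pi^\top$ are at most $n$.

\paragraph{Prediction model.}
The parameters are $\Theta=(W,\Gamma)$, where $W\in\RR^{p\times d}$ has columns $w_1,\dots,w_d$ and $\Gamma=\diag(\gamma_1,\dots,\gamma_d)$. We treat $\Theta$ as a vector in $\RR^{pd+d}$ with Euclidean norm $\norm{\Theta}$. On batch $j$ the network predicts $M\Xb_\pi^j$, where $M\triangleq W\Gamma$ has columns $\gamma_iw_i$.

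\paragraph{Loss functions.}
The batch loss and the distorted risks of SS and RR are
\[
\ell_\pi^j(\Theta)\triangleq\norm{M\Xb_\pi^j-Y_\pi^j}_F^2,\qquad
\loss_\pi\triangleq\sum_{j=1}^m\ell_\pi^j,\qquad
\ellrr\triangleq\frac1{n!}\sum_\pi\loss_\pi .
\]
Their minimum values $\loss_\pi^*$ and $\ellrr^*$ are the same over $\Theta$ as over $M\in\RR^{p\times d}$, since one may take $\Gamma=I$.

\paragraph{Optimization methods.}
Training starts from $\Theta_0^1=(0,I)$. Epoch $k$ uses a permutation $\pi_k$ and performs
\[
\Theta_j^k=\Theta_{j-1}^k-\eta_k\nabla\ell_{\pi_k}^j(\Theta_{j-1}^k)\quad(1\le j\le m),\qquad \Theta_0^{k+1}=\Theta_m^k .
\]
For SS, every $\pi_k$ equals a fixed $\pi$. For RR, the $\pi_k$ are independent and uniform. We abbreviate $\Theta^k\triangleq\Theta_0^k$, and write $M^k$ and $\gamma_i^k$ accordingly.

\section{Main regression results: convergence from a single estimate}

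We first describe the method, and then state the theorems and compare them with the original ones. The complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Framework: the idea of test functions}

As long as the iterates are bounded, every smooth function $\phi$ of the parameters satisfies
\[
\phi(\Theta^{k+1})=\phi(\Theta^k)-\eta_k\ip{\nabla\phi(\Theta^k)}{\nabla\loss_{\pi_k}(\Theta^k)}+O(\eta_k^2).
\]
We choose the stepsizes so that the error terms add up to at most $1/2$ over all of training. What remains is to compute the first-order term for three choices of $\phi$.
\begin{center}
\begin{tabular}{lll}
\toprule
$\phi$ & $\ip{\nabla\phi}{\nabla\loss_\pi}$ & Consequence\\
\midrule
$q_i\triangleq\gamma_i^2-\norm{w_i}^2$ & $0$ & $\gamma_i^2$ stays above $1/2$\\[2pt]
$\norm{\Theta}^2$ & nonnegative if $\norm{M\Xb_\pi}_F\ge\norm{Y}_F$ & $\Theta$ stays bounded\\[2pt]
$\loss_\pi$ & $\norm{\nabla\loss_\pi}^2$ & the risk converges\\
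\bottomrule
\end{tabular}
\end{center}

\subsection{Convergence results for regression}

Each theorem below specifies a scale $A\ge0$ and a curvature $\alpha>0$. In terms of these, set
\begin{equation}\label{eq:constants}
r\triangleq\sqrt{2d(1+A)},\qquad
K\triangleq4\bigl(\sqrt{nd}\,(r+3)^2+\norm{Y}_F\bigr)^2,\qquad
C\triangleq2m^2K^3 .
\end{equation}
We allow all stepsizes of the form
\begin{equation}\label{eq:step}
\eta_k=\frac{c}{k^\beta},\qquad \frac12<\beta<1,\qquad 0<c\le c_*\triangleq\sqrt{\frac{2\beta-1}{4C}},
\end{equation}
and our error bound is
\begin{equation}\label{eq:rate}
\varepsilon_k\triangleq\bigl(\norm{Y}_F^2+1\bigr)\exp\bigl(-\alpha ck^{1-\beta}\bigr)+\frac{2Cc}{\alpha k^\beta}.
\end{equation}

\begin{theorem}[Convergence of SS]\label{thm:ss}
Suppose $\Xb_\pi$ has rank $d$, and put $\alpha=\sigma_\pi^2$ and $A=\norm{Y}_F/\sigma_\pi$. Then SS with permutation $\pi$ and stepsizes \eqref{eq:step} satisfies
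\[
\loss_\pi(\Theta^{k+1})-\loss_\pi^*\le\varepsilon_k\qquad\text{for all }k\ge1.
\]
In particular, $\loss_\pi(\Theta^k)\to\loss_\pi^*$.
\end{theorem}

This contains the SS theorem of \citet[Section~3.2]{wys} and its quantitative form in their Appendix~A.1. Indeed, $\sigma_\pi\le\sqrt n$ gives $K=O(nd^3(1+A)^2)$ and $1+A\le(\sqrt n+\norm{Y}_F)/\sigma_\pi$. Hence
\[
c_*=\Omega\left(\frac{\sqrt{2\beta-1}\;\sigma_\pi^3}{m\,n^{3/2}d^{9/2}(\sqrt n+\norm{Y}_F)^3}\right),
\]
which has the required form $\sqrt{2\beta-1}\,\poly(\sigma_\pi)/\poly(n,d,\norm{Y}_F)$. Every smaller $c$ is allowed, so their additional cap $c=O(\sigma_\pi^{-2})$ may be imposed or omitted. For the rate, use $e^{-x}\le(s/x)^s$ with $s=\beta/(1-\beta)$ to get
\[
\varepsilon_k\le\left[\bigl(\norm{Y}_F^2+1\bigr)\Bigl(\frac{s}{\alpha c}\Bigr)^s+\frac{2Cc}{\alpha}\right]\frac1{k^\beta}.
\]
For fixed $\beta$ and $c$ of the above polynomial form, the bracket is at most $\poly(n,d,\norm{Y}_F,1/\sigma_\pi)$. This is their rate without the factor $\log k$.

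\begin{theorem}[Convergence of RR]\label{thm:rr}
Suppose $\alpha=\lambda_{\min}\bigl(\frac1{n!}\sum_\pi\Xb_\pi\Xb_\pi^\top\bigr)$ is positive. Run RR with stepsizes \eqref{eq:step}, and assume one of the following:
\begin{enumerate}
\item[\textup{(a)}] $\norm{M^k}_2\le A$ for all $k$, almost surely;
\item[\textup{(b)}] every $\Xb_\pi$ has rank $d$, and $A=\norm{Y}_F/\min_\pi\sigma_\pi$.
\end{enumerate}
Then $\EE[\ellrr(\Theta^{k+1})]-\ellrr^*\le\varepsilon_k$ for all $k\ge1$.
\end{theorem}

Case (a) is the RR theorem of \citet[Section~3.2]{wys}. The condition $\alpha>0$ is their rank assumption, (a) follows from their compact iterates assumption, and $c_*\ge\sqrt{2\beta-1}/\poly(n,d,\norm{Y}_F,A)$. Remark~\ref{rem:explicit} covers the explicit stepsize in their Appendix~A.2. The rate stated there lists no curvature parameter, although its proof incurs a dependence on $\frac1{n!}\sum_\pi\sigma_\pi^2\le\alpha$. We keep the dependence on curvature visible.

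Case (b) assumes nothing about the trajectory, at the cost of a stepsize that depends on the worst shuffle. By the rank proposition in \citet[Section~3.2]{wys}, its rank hypothesis holds almost surely when $X$ has a density, $B>2$ and $d\le(B-1)m$. Our proofs do not use that proposition.

\section{Conclusion}

For the linear+BN network, stability follows from two identities for the gradient, and neither depends on how the data are shuffled. Once stability is established, the convergence of SS and RR is the same short P\L{} argument. We leave open whether the compact iterates assumption can be removed for RR when individual shuffles are rank deficient and only their average covariance is invertible.

\appendix

\section{Proofs for regression results}\label{app:proofs}

\paragraph{Additional notation.}
Let $\ball\triangleq\{\Theta:\norm{\Theta}\le r+3\}$. A \emph{test function} is a smooth $\phi$ with $\norm{\nabla\phi}\le K$ and $\norm{\nabla^2\phi}_2\le K$ on $\ball$. Since $\sum_kk^{-2\beta}\le2/(2\beta-1)$, the stepsizes \eqref{eq:step} satisfy
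\begin{equation}\label{eq:budget}
C\sum_{k\ge1}\eta_k^2\le\frac12,\qquad\text{and hence}\qquad mK\eta_k\le1 .
\end{equation}

\subsection{The effect of one epoch}

\begin{lemma}[Derivative bounds]\label{lem:test}
The functions $q_i=\gamma_i^2-\norm{w_i}^2$, $\norm{\Theta}^2$, $\ell_\pi^j$, $\loss_\pi$ and $\ellrr$ are test functions.
\end{lemma}

\begin{proof}
The first two have gradients of norm at most $2(r+3)\le K$ and Hessians of norm $2$. Each of $\ell_\pi^j$ and $\loss_\pi$ has the form $\norm{\rho}_F^2$ with $\rho=W\Gamma P-Q$, where $\norm{P}_F\le\sqrt{nd}$ and $\norm{Q}_F\le\norm{Y}_F$. Along a unit direction $(U,\Delta)$ we have $\rho'=(U\Gamma+W\Delta)P$ and $\rho''=2U\Delta P$. So on $\ball$ the Frobenius norms of $\rho$, $\rho'$ and $\rho''$ are all at most $\sqrt{nd}\,(r+3)^2+\norm{Y}_F=\sqrt K/2$. The directional derivatives $2\ip{\rho}{\rho'}$ and $2\norm{\rho'}_F^2+2\ip{\rho}{\rho''}$ of $\norm{\rho}_F^2$ are therefore at most $K$ in absolute value. Averaging over $\pi$ gives the claim for $\ellrr$.
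\end{proof}

\begin{lemma}[One-epoch estimate]\label{lem:epoch}
Suppose $\norm{\Theta^k}\le r+2$ and $h\triangleq mK\eta_k\le1$. Then $\norm{\Theta_j^k-\Theta^k}\le h$ for $0\le j\le m$, and every test function $\phi$ satisfies
\[
\Bigl|\phi(\Theta^{k+1})-\phi(\Theta^k)+\eta_k\ip{\nabla\phi(\Theta^k)}{\nabla\loss_{\pi_k}(\Theta^k)}\Bigr|\le C\eta_k^2 .
\]
\end{lemma}

\begin{proof}
A step taken from a point of $\ball$ has length at most $K\eta_k=h/m$. By induction on $j$, we have $\norm{\Theta_j^k-\Theta^k}\le jh/m\le1$, so the whole epoch stays in $\ball$. Let $v=\Theta^{k+1}-\Theta^k$. The batch gradients are $K$-Lipschitz on $\ball$, so
\[
\norm{v+\eta_k\nabla\loss_{\pi_k}(\Theta^k)}
\le\eta_k\sum_{j=1}^m\norm{\nabla\ell_{\pi_k}^j(\Theta^k)-\nabla\ell_{\pi_k}^j(\Theta_{j-1}^k)}
\le\eta_kmKh=h^2 .
\]
Taylor's theorem gives $|\phi(\Theta^{k+1})-\phi(\Theta^k)-\ip{\nabla\phi(\Theta^k)}{v}|\le Kh^2/2$. Since $\norm{\nabla\phi(\Theta^k)}\le K$, the total error is at most $\frac32Kh^2\le C\eta_k^2$.
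\end{proof}

\subsection{Stability for any sequence of permutations}

Let $g_1,\dots,g_d$ be the columns of $G=2(M\Xb_\pi-Y_\pi)\Xb_\pi^\top$. By the chain rule, $\nabla_{w_i}\loss_\pi=\gamma_ig_i$ and $\partial_{\gamma_i}\loss_\pi=\ip{w_i}{g_i}$. Thus $\gamma_i\,\partial_{\gamma_i}\loss_\pi$ and $\ip{w_i}{\nabla_{w_i}\loss_\pi}$ both equal $\ip{\gamma_iw_i}{g_i}$. Taking their difference, and then their sum over all $i$, we obtain
\begin{align}
\ip{\nabla q_i}{\nabla\loss_\pi}&=0,\label{eq:conserve}\\
\ip{\nabla\norm{\Theta}^2}{\nabla\loss_\pi}&=4\ip{M}{G}\ge8\norm{M\Xb_\pi}_F\bigl(\norm{M\Xb_\pi}_F-\norm{Y}_F\bigr).\label{eq:inward}
\end{align}

\begin{proposition}[Stability]\label{prop:stable}
Train with stepsizes \eqref{eq:step} and any permutations $\pi_1,\pi_2,\dots$. Suppose that for each $k$,
\begin{equation}\label{eq:either}
\norm{M^k\Xb_{\pi_k}}_F\ge\norm{Y}_F\qquad\text{or}\qquad\norm{M^k}_2\le A .
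\end{equation}
Then $\norm{\Theta^k}\le r+2$ and $(\gamma_i^k)^2\ge1/2$ for all $i$ and $k$.
\end{proposition}

\begin{proof}
Let $s_k=C\sum_{t<k}\eta_t^2$, which is at most $1/2$ by \eqref{eq:budget}. Since $\gamma_i^2\ge q_i$, it suffices to show that
\[
\max_i|q_i(\Theta^k)-1|\le s_k\qquad\text{and}\qquad\norm{\Theta^k}^2\le(r+1)^2+s_k .
\]
For $k=1$ we have $q_i=1$ and $\norm{\Theta^1}^2=d\le r^2$. Assume both bounds at $k$, so that Lemma~\ref{lem:epoch} applies. With $\phi=q_i$ and \eqref{eq:conserve}, it gives the first bound at $k+1$.

If $\norm{M^k\Xb_{\pi_k}}_F\ge\norm{Y}_F$, the lemma with $\phi=\norm{\Theta}^2$ and \eqref{eq:inward} gives the second bound at $k+1$. Otherwise $\norm{M^k}_2\le A$. At $\Theta^k$ we have $q_i>0$, so $\norm{w_i}^2\le\norm{\gamma_iw_i}\le A$ and
\begin{equation}\label{eq:small}
\norm{\Theta^k}^2=\sum_{i=1}^d\bigl(q_i+2\norm{w_i}^2\bigr)\le d\Bigl(\frac32+2A\Bigr)\le r^2 .
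\end{equation}
An epoch moves $\Theta$ by at most $1$, so $\norm{\Theta^{k+1}}\le r+1$.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorems~\ref{thm:ss} and~\ref{thm:rr}]
In Theorem~\ref{thm:rr}(a), condition \eqref{eq:either} holds by assumption. In Theorem~\ref{thm:ss} and Theorem~\ref{thm:rr}(b) it is automatic, because $\norm{M^k}_2>A$ implies $\norm{M^k\Xb_{\pi_k}}_F\ge\sigma_{\pi_k}A\ge\norm{Y}_F$. So Proposition~\ref{prop:stable} applies in every case.

Let $\loss=\EE[\loss_{\pi_1}]$ and $H=\EE[\Xb_{\pi_1}\Xb_{\pi_1}^\top]$, where the expectations are trivial for SS. Then $\loss$ is the risk in the theorem, and $\alpha=\lambda_{\min}(H)\le n$. As a function of $M$, this risk is a quadratic with a minimizer $M^*$. Writing $E=M-M^*$, we have $\loss-\loss^*=\ip{EH}{E}$ and $\nabla_W\loss=2EH\Gamma$. Wherever all $\gamma_i^2\ge1/2$, the relation $H^2\succeq\alpha H$ gives the P\L{} inequality
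\begin{equation}\label{eq:pl}
\norm{\nabla\loss}^2\ge4\norm{EH\Gamma}_F^2\ge2\norm{EH}_F^2\ge2\alpha(\loss-\loss^*).
\end{equation}

Put $u_t=\EE[\loss(\Theta^t)]-\loss^*\ge0$. Since $\pi_t$ is independent of $\Theta^t$, we have $\EE[\nabla\loss_{\pi_t}(\Theta^t)\mid\Theta^t]=\nabla\loss(\Theta^t)$. Lemma~\ref{lem:epoch} with $\phi=\loss$, followed by \eqref{eq:pl}, yields
\[
u_{t+1}\le(1-2\alpha\eta_t)u_t+C\eta_t^2 .
\]
In particular, $u_t\le u_1+1/2\le\norm{Y}_F^2+1$ for all $t$.

Now fix $k$. For $\lceil k/2\rceil\le t\le k$ we have $\eta_k\le\eta_t\le2\eta_k$, and so
\[
u_{t+1}\le(1-2\alpha\eta_k)u_t+4C\eta_k^2 .
\]
There are at least $k/2$ such indices $t$, and $2\alpha\eta_k\le K\eta_k\le1$. Iterating and summing the geometric series gives
\[
u_{k+1}\le e^{-\alpha k\eta_k}\,u_{\lceil k/2\rceil}+\frac{2C\eta_k}{\alpha}\le\varepsilon_k .\qedhere
\]
\end{proof}

\subsection{Additional remarks}

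The theorems are now proved. The following remarks recover two side statements from the appendix of \citet{wys}.

\begin{remark}[Iterates within an epoch]
By Lemmas~\ref{lem:test} and~\ref{lem:epoch}, $|\loss(\Theta_j^k)-\loss(\Theta^k)|\le mK^2\eta_k$. Hence the rate $O(k^{-\beta})$ holds at every mini-batch iterate.
\end{remark}

\begin{remark}[Larger stepsizes under compact iterates]\label{rem:explicit}
Suppose that $\norm{M}_2\le A$ at every mini-batch iterate of RR, as \citet{wys} assume. Then all the risks at these iterates are at most $A_L\triangleq2\norm{Y}_F^2+2A^2nd$. In this case the condition $c\le c_*$ can be replaced by
\[
8B(2+A)A_L\sum_k\eta_k^2\le1,
\]
with $A_L$ in place of $\norm{Y}_F^2+1$ in \eqref{eq:rate}. The explicit stepsize in their Appendix~A.2 satisfies this condition. (Their gradient formulas omit the factor $2$, so their stepsize $\eta$ is our $\eta/2$.)

To prove this, let $g_i$ now denote the columns of $2(M\Xb_\pi^j-Y_\pi^j)(\Xb_\pi^j)^\top$, so that
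\[
\norm{g_i}^2\le4B\ell_\pi^j\le4B\bigl(2\norm{Y_\pi^j}_F^2+2A^2Bd\bigr).
\]
One step changes $q_i$ by exactly $\eta_k^2(\ip{w_i}{g_i}^2-\gamma_i^2\norm{g_i}^2)$. While $|q_i-1|\le1/2$, we have $\norm{w_i}^2\le\gamma_i^2\le2+A$, so the absolute changes in epoch $k$ sum to at most $4B(2+A)A_L\eta_k^2$. By induction on the steps, $|q_i-1|\le1/2$ throughout. Hence \eqref{eq:small} and \eqref{eq:pl} hold at every $\Theta^k$. If $mK\eta_k\le1/2$, then Lemma~\ref{lem:epoch} applies for $\lceil k/2\rceil\le t\le k$, and we conclude as before using $u_t\le A_L$. Otherwise $2C\eta_k/\alpha\ge K\ge\max_{\ball}\loss$, and the bound is immediate.
\end{remark}

\end{document}
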